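\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{Learning in Linear Chains: a Short Proof of Convergence for the
Adaptive Learning Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adaptive random backpropagation, the weights that carry errors to the deep
layers are learned together with the forward weights. Baldi, Sadowski, and Lu
proved that the skipped version of this algorithm drives a linear chain of any
depth to a global minimum of the error, from almost any initial conditions. We
give a short proof under the same hypothesis. After a change of time, one
inequality shows, layer by layer, that the forward weights grow without bound.
Their product is the derivative of half the square of the top weight, so it
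must cross its optimal value. No equation is solved and no cases are
distinguished. The method also gives brief proofs for a wide hidden layer and
for the STDP rule. Finally, we show that the corresponding claim for the
non-skipped algorithm fails on an open set of initial conditions, and we prove
a corrected version.
\end{abstract}

\section{Introduction}

Backpropagation sends errors to the deep layers of a network through exact
copies of the forward weights. Such copies are hard to maintain in a physical
system, and they are not always needed. Learning can succeed with fixed random
weights in the backward pathway, or learning channel, whether the errors travel
one layer at a time \cite{lillicrap} or skip directly to each layer
\cite{nokland,rbp}. For fixed channels, convergence has been established in
several classes of linear networks \cite{lillicrap,rbp,girotti}.

The channel can also learn. Adaptive channels have been analyzed in the
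presence of weight decay \cite{kolen,akrout} or of a separation of time scales
\cite{casnici}. Baldi, Sadowski, and Lu \cite{bsl} study Hebbian adaptation
with neither. Their main convergence result, Theorem 4' of \cite{bsl}, concerns
a linear chain of arbitrary depth with a skipped adaptive channel: from almost
any initial conditions, the weights converge to a global minimum of the error.
Their proof, the only one we know of, writes the weights as nested
exponentials, divides into two cases to choose a coordinate, and finds the sign
of the resulting equation at infinity through a telescoping product of limits.
Here we prove the result without any of these three steps.

Some statements in \cite{bsl} need correction. Theorem 4' is printed with
auxiliary clauses that are false as worded; we prove their valid forms and give
counterexamples to the rest. The companion claim for non-skipped channels
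(Theorems 3 and 4 of \cite{bsl}) is false even if a set of measure zero is
excluded.

Section 2 fixes the notation. Sections 3.1 and 3.2 contain the entire proof of
the main result. Sections 3.3--3.5 treat width, the STDP rule, and non-skipped
channels, and Section 4 compares the argument with earlier work.

\section{The Linear Chain and its Learning Channel}

\subsection{Basic Notation}

The chain ${\cal A}[1,\ldots,1]$ has one linear neuron in each layer and
forward weights $a_1,\ldots,a_L$, with $L\geq2$. Put $P_0=1$,
$P_i=a_1\cdots a_i$, and $P=P_L$. On input $I$, layer $i$ has activity
$O_i=P_iI$. Writing $T$ for the target and $E$ for the average over the
training set, let $\alpha=E(IT)$ and $\beta=E(I^2)$. As in \cite{bsl}, we take
$\beta>0$. The error is:
\be
{\cal E}=\frac12E\left[(T-PI)^2\right]
=\frac{1}{2\beta}(\alpha-\beta P)^2+{\rm constant}
\ee
so its global minima are the points where $\alpha-\beta P=0$.

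\subsection{Adaptive Random Backpropagation (ARBP and ASRBP)}

The learning channel has weights $c_1,\ldots,c_{L-1}$ and delivers a signal
$R_i$ to layer $i$, starting from $R_L=T-PI$. The forward weights follow
$\Delta a_i=\eta R_iO_{i-1}$. In the skipped algorithm (ASRBP), $R_i=c_iR_L$
and $\Delta c_i=\eta R_LO_i$. In the non-skipped algorithm (ARBP),
$R_i=c_iR_{i+1}$ and $\Delta c_i=\eta R_{i+1}O_i$. Like \cite{bsl}, we study
the differential equations obtained by averaging these rules and treating
$\eta$ as a time step.

\section{Mathematical Analyses}

\subsection{General Considerations}

Every averaged update contains the factor $E(R_LI)=\alpha-\beta P$. Hence the
vector $w$ of all the weights obeys an equation of the form:
\be
\frac{dw}{dt}=(\alpha-\beta P)\,X(w)
\label{eq:general}
\ee
with $X$ polynomial. The scalar factor only sets the speed and direction of
travel along an integral curve of $X$. Accordingly, we call {\it path} the
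maximal solution $u(s)$ of $u'=X(u)$ with $u(0)=w(0)$. Primes always denote
derivatives with respect to $s$.

\head{Theorem 1:} Suppose that, along the path, $P$ is unbounded above for
$s\geq0$ and unbounded below for $s\leq0$. Let $F(s)=\alpha-\beta P(u(s))$.
Then $w(t)$ exists for all $t\geq0$ and converges to $u(r)$, where $r$ is a
root of $F$. This limit is a fixed point and a global minimum of $\cal E$.

\head{Proof:} Let $s(t)$ solve $ds/dt=F(s)$ with $s(0)=0$. By the chain rule,
$u(s(t))$ solves Equation \ref{eq:general}, so it equals $w(t)$. If $F(0)=0$,
take $r=0$. If $F(0)>0$, the hypothesis gives $F$ a smallest positive root $r$.
Then $s(t)$ increases and, by uniqueness of solutions, never reaches $r$. So it
exists for all $t\geq0$ and has a limit, which must be a root of $F$ and
therefore is $r$. If $F(0)<0$, use the largest negative root. \hfill$\square$

\subsection{The General Linear Chain: ${\cal A}[1,\ldots,1]$}

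\head{Derivation of the System (ASRBP):} Averaging the skipped rules gives
Equation \ref{eq:general}, with path equations:
\be
a_i'=P_{i-1}c_i,\qquad c_i'=P_{i-1}a_i\qquad(1\leq i<L),\qquad a_L'=P_{L-1}
\label{eq:asrbp}
\ee
Since $a_ia_i'=c_ic_i'$ and $c_{L-1}'=a_L'$, the quantities $J_i=a_i^2-c_i^2$
and $K=c_{L-1}-a_L$ are constant.

\head{Theorem 2 (Main Theorem):} Suppose that $J_i\neq0$ for $1\leq i<L$, a
condition that excludes only $2(L-1)$ hyperplanes of initial conditions. Then
the ASRBP system has a solution for all $t\geq0$, and this solution converges
to a fixed point that is a global minimum of $\cal E$.

\head{Proof:} The path exists for all real $s$, because the equations of each
layer are linear once the lower layers are known. We show by induction on $i<L$
that $|P_i|\geq1$ for all large $|s|$. This holds for $P_0=1$. If it holds for
$P_{i-1}$, then for large $|s|$:
\be
|(a_ic_i)'|=|P_{i-1}|\,(a_i^2+c_i^2)\geq|J_i|>0
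\label{eq:key}
\ee
Thus $|a_ic_i|\to\infty$ as $|s|\to\infty$. Since $c_i^2=a_i^2-J_i$, this
forces $|a_i|\to\infty$, and the claim follows for $P_i=P_{i-1}a_i$.

In particular, $|a_L'|=|P_{L-1}|\geq1$ for large $|s|$. So $a_L$ tends to
infinity with the sign of $a_L'$ as $s\to+\infty$, and with the opposite sign
as $s\to-\infty$. Therefore:
\be
P=a_La_L'\to\pm\infty\quad{\rm as}\quad s\to\pm\infty
\label{eq:top}
\ee
and Theorem 1 applies. \hfill$\square$

\head{Remark (the auxiliary clauses):} The condition $J_i\neq0$ is exactly the
one assumed in the proof of Theorem 4' of \cite{bsl}, and $L=3$ gives Theorem
3' of that paper. The printed statements have three further clauses, whose
valid forms are immediate.
\begin{enumerate}
\item {\it Fixed points.} By Equation \ref{eq:asrbp}, a point is fixed if and
only if $\alpha-\beta P=0$ or $a_1=c_1=0$. So all the fixed points in the
invariant region $J_1\neq0$ are global minima. The restriction, omitted in
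\cite{bsl}, is needed when $\alpha\neq0$.
\item {\it Tracking.} We have $c_{L-1}=a_L+K$ and
$a_{L-1}^2=(a_L+K)^2+J_{L-1}$. In \cite{bsl}, such relations are asserted for
every layer.
\item {\it Reduction.} The system reduces to $ds/dt=F(s)$, and one root of $F$
determines the limits of all the weights. In \cite{bsl}, the reduced equation
is said to be $da_L/dt=Q(a_L)$ with $Q$ a polynomial.
\end{enumerate}
The stronger assertions in items 2 and 3 are not derived in \cite{bsl}, and
they fail. Take $L=3$ and $\alpha\neq0$, and start from $a_1=a_2=1$,
$a_3=c_1=c_2=0$. The path is:
\be
a_1=\cosh s,\qquad c_1=\sinh s,\qquad a_2=\cosh c_1,\qquad a_3=c_2=\sinh c_1
\ee
Learning covers an arc of this path, so by analyticity any of the asserted
identities would hold for all $s$. But as $s\to+\infty$ we have
$c_1-a_2\to-\infty$, $a_1^2\sim(\log a_2)^2$, and
$F(s)a_3'\sim-\beta a_3^3(\log a_3)^2$.

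\subsection{Adding Width: ${\cal A}[1,N,1]$}

\head{Derivation of the System (ARBP=ASRBP):} Let $a,b,c\in\mathbb R^N$ collect
the lower, upper, and channel weights of a network with $N$ hidden neurons. The
rules of Section 2.2, applied to each hidden neuron, give Equation
\ref{eq:general} with $P=a\cdot b$ and:
\be
a'=c,\qquad b'=c'=a
\ee
The vector $K=c-b$ and the numbers $a_i^2-c_i^2$ are constant. The fixed points
are the global minima and the points with $a=c=0$. The remaining content of
Theorem 5 of \cite{bsl} is the following.

\head{Theorem 3:} If $a(0)\neq\pm c(0)$, the weights converge to a global
minimum of $\cal E$.

\head{Proof:} Along the path, $a\pm c=e^{\pm s}(a(0)\pm c(0))$, so
$|a|^2+|c|^2\to\infty$ as $|s|\to\infty$. Hence:
\be
P'=|a|^2+|c|^2-K\cdot c\geq\frac12\left(|a|^2+|c|^2-|K|^2\right)\to+\infty
\ee
Thus $P\to\pm\infty$ as $s\to\pm\infty$, and Theorem 1 applies.
\hfill$\square$

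\subsection{Changing the Rule: ${\cal A}[1,1,1]$ with STDP}

\head{Derivation of the System (STDP rule):} Section 5.2 of \cite{bsl} also
considers a rule modeled on spike time dependent plasticity. Its averaged form
is Equation \ref{eq:general} with $P=a_1a_2$ and:
\be
a_1'=c_1,\qquad a_2'=a_1+c_1P,\qquad c_1'=c_1P
\ee
The line $a_1=c_1=0$ consists of fixed points, which are not minima if
$\alpha\neq0$. Apart from this necessary exception, the next statement is
Theorem 2' of \cite{bsl}.

\head{Theorem 4:} Unless $a_1(0)=c_1(0)=0$, the weights converge to a global
minimum of $\cal E$.

\head{Proof:} Put $z=a_2-c_1$ and $W=(a_1^2+z^2)/2$. Then $z'=a_1$ and $W'=P$,
so $c_1=ke^W$ for a constant $k$. Suppose that $P\leq M$ on the half $s\geq0$
of the path, or that $P\geq-M$ on the half $s\leq0$. On that half,
$W\leq W(0)+M|s|$. The weights are then bounded on bounded intervals, so that
half extends to infinite $s$. If $k\neq0$, then $|a_1'|\geq|k|$. If $k=0$, then
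$z'=a_1(0)\neq0$. Either way $W$ grows at least quadratically in $|s|$, a
contradiction. Hence Theorem 1 applies. \hfill$\square$

\subsection{Removing the Skips: ${\cal A}[1,\ldots,1]$ with ARBP}

\head{Derivation of the System (ARBP):} Averaging the non-skipped rules gives
Equation \ref{eq:general} with:
\be
a_i'=a_1\cdots a_{i-1}\,c_i\cdots c_{L-1}\quad(1\leq i\leq L),\qquad
c_i'=a_{i+1}'\quad(1\leq i<L)
\ee
Here $J_i=a_i^2-c_i^2$ and $K_i=c_i-a_{i+1}$ are constant for every $i<L$. As a
consequence, at all times:
\be
\big|\,|a_i|-|a_{i+1}|\,\big|\leq\sqrt{|J_i|}+|K_i|
\label{eq:close}
\ee
Theorems 3 and 4 of \cite{bsl} assert that every solution converges to a global
minimum. What holds instead is the following.

\head{Theorem 5:} (a) Every solution of the ARBP system exists and is bounded
for $t\geq0$.

(b) For almost all initial conditions, the solution either converges to a
global minimum of $\cal E$ or is periodic.

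(c) Let $L\geq3$, and let $\epsilon>0$ satisfy $(3L\epsilon)^L<|\alpha|/\beta$.
Suppose that the initial weights lie in $(-\epsilon,\epsilon)$ and satisfy, for
some $i\leq L-2$:
\be
|c_i|>|a_i|,\qquad|a_{i+1}|>|c_{i+1}|,\qquad c_ia_{i+1}<0
\label{eq:trap}
\ee
Then $\cal E$ stays bounded away from its minimum.

\head{Proof:} (a) By Equation \ref{eq:close}, when $|a_L|$ is large so is every
$|a_i|$, and hence so is $|P|$. Then $d(a_L^2)/dt=2P(\alpha-\beta P)<0$. Thus
$a_L$ is bounded, all the other weights are bounded with it, and the solution
exists for all $t\geq0$.

(b) Let $\Gamma$ be the common level set of the $J_i$ and $K_i$ that contains
$w(0)$. Suppose that $X$ vanishes at some point of $\Gamma$. At that point
$a_L'=0$ gives a first index $i<L$ with $a_i=0$, and $a_i'=0$ gives an index
$j\geq i$ with $c_j=0$. Starting from $a_i=0$, the relations:
\be
c_k^2=a_k^2-J_k,\qquad a_{k+1}=c_k-K_k
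\label{eq:level}
\ee
for $i\leq k<j$ leave finitely many values for $a_j^2=J_j$. These values do not
depend on $c_j(0)$, whereas $J_j=a_j(0)^2-c_j(0)^2$. So, given $i$, $j$, and
the other initial weights, only finitely many values of $c_j(0)$ are possible.
By Fubini's theorem, for almost all $w(0)$ the field $X$ has no zero on
$\Gamma$.

For such $w(0)$, at each point of $\Gamma$ some $a_m'$ is non-zero, and
therefore so are $a_1,\ldots,a_{m-1},c_m,\ldots,c_{L-1}$. Near that point,
Equation \ref{eq:level} gives all the weights as smooth functions of $a_m$.
Thus the closed set $\Gamma$ is a smooth curve, each of whose components is a
line or a circle. A bounded trajectory on such a curve is periodic or converges
to a fixed point. Since $X\neq0$, any fixed point has $\alpha-\beta P=0$.

(c) We have $J_i<0<J_{i+1}$, so $c_i$ and $a_{i+1}$ never vanish and keep
opposite signs. Hence $|c_i|+|a_{i+1}|=|K_i|<2\epsilon$ at all times. For every
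layer, the right side of Equation \ref{eq:close} is at most $3\epsilon$. So
every $|a_k|\leq3L\epsilon$, and $|P|\leq(3L\epsilon)^L<|\alpha|/\beta$.
\hfill$\square$

\head{Remark:} Draw the initial weights independently and uniformly from
$(-\epsilon,\epsilon)$, with $\epsilon$ as in (c). Equation \ref{eq:trap} holds
with probability $1/8$ for each $i$, and the events with $i$ odd are
independent. Hence, with probability at least
$1-(7/8)^{\lfloor(L-1)/2\rfloor}$, ARBP cycles forever without approaching a
minimum. The argument in \cite{bsl} relies on the leading term of a reduced
equation for large $a_L$. That term gives no information when the trajectory
lies on a bounded component of $\Gamma$.

\section{Discussion}

\subsection{The Source of the Simplification}

Three choices shorten the proof of Theorem 2. First, the coordinate $s$ is
valid on every path. The proof in \cite{bsl} uses $a_1$ or $c_1$ according to
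the sign of $J_1$, and this is the origin of its two cases. Second, only
absolute values are carried from one layer to the next, so Equation
\ref{eq:key} can replace the explicit solution. Third, the signs of the
individual weights never have to be found. The identity $P=a_La_L'$ of Equation
\ref{eq:top} fixes the sign of their product, and so replaces the telescoping
argument. Beyond calculus, the proof uses only existence and uniqueness for
smooth differential equations and global existence for linear ones.

\subsection{Relation to Earlier Work}

The learning equations, the constants $J_i$ and $K_i$, and the plan of ending
with an equation in one variable come from \cite{bsl}, which builds on
\cite{rbp}. The final step in Theorem 1 is the classical phase line argument.
Taking the integrated residual as a clock is a known device for gradient flows,
used for instance by Gunasekar et al.\ \cite{gunasekar}. Conserved differences
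of squares are also familiar in that setting \cite{saxe}. Min et al.\
\cite{min} use the bound $u^2+v^2\geq|u^2-v^2|$ to obtain convergence rates for
two-layer gradient flow, and Equation \ref{eq:key} applies the same bound to a
forward weight and a channel weight. The contribution here is the induction
over layers combined with Equation \ref{eq:top}, together with the short proofs
of Theorems 3 and 4 and the correction in Theorem 5.

\section{Conclusion}

When the averaged error signal is a single number, learning moves the weights
along a curve that does not depend on the data, toward the first minimum in its
direction of travel. In a chain with a skipped channel, almost every such curve
runs from $P=-\infty$ to $P=+\infty$, and convergence follows. Without skips
the curve can close up before it meets a minimum, and for sufficiently small
random weights the probability of this failure tends to one with the depth.
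Networks with several inputs or outputs have no common scalar factor in their
learning equations, and are not covered by this method.

\end{document}
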